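# Repeated Operators in General Systems of Variational Inequalities and the Optimal Acceleration of Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic system of variational inequalities is the fixed point problem of a product $G$ of projected steps. We ask how repetitions among the operators affect the speed of deterministic methods that only evaluate $G$. We assume that the operators are inverse-strongly monotone gradients on a whole Hilbert space and that the step sizes lie in the classical range. For every pattern of repetitions, we find the optimal dimension-free rate $n^{-\theta}$ of the residual. If only one operator occurs, then $\theta=2$. Otherwise $\theta<2$ is given by an explicit equation involving one shortest period of the sequence of operators and step sizes, and no other repetition helps. Consequently $\theta$ can be discontinuous in the step sizes, and symmetric sweeps, which allow the rate $n^{-2}$ for affine data, gain nothing in general. For the symmetric three-step sweep, the rate $n^{-2}$ is unattainable even when there is no constraint and the operators have a common zero.

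## 1. Introduction

Systems of variational inequalities are usually solved by rewriting them as fixed point problems. Let $H$ be a real Hilbert space and let $P_E$ be the projection onto a nonempty closed convex set $E\subset H$. A mapping $A$ is *$\alpha$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\quad\text{for all }x,y. \tag{1.1}$$
Verma [1] studied two coupled inequalities with one operator, and Ceng et al. [2] allowed two operators. Kumam, Junlouchai and Kumam [3] considered the problem of finding $x^*,y^*,z^*\in E$ such that, for all $x\in E$,
$$\begin{aligned}
\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle&\ge0,\\
\langle\mu Bz^*+y^*-z^*,x-y^*\rangle&\ge0,\\
\langle\tau Cx^*+z^*-x^*,x-z^*\rangle&\ge0.
\end{aligned}\tag{1.2}$$
They identified its solutions with the fixed points of
$$G=P_E(I-\lambda A)P_E(I-\mu B)P_E(I-\tau C),$$
and proved strong convergence of a viscosity iteration in which $A,B,C$ enter only through $G$. They also singled out the case $A=B=C$, for which they obtained the same conclusion. This suggests a question: *which repetitions among the operators make the system easier to solve?*

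We answer it for systems of any length. A *pattern* consists of labels $a_1,\dots,a_k$, not necessarily distinct, a constant $\alpha_a>0$ for each label $a$, and step sizes $\lambda_i\in(0,2\alpha_{a_i})$. An *instance* consists of a set $E$ and, for each label, an $\alpha_a$-inverse-strongly monotone mapping $A_a:H\to H$ which is the gradient of a convex function. Put
$$G=P_E(I-\lambda_kA_{a_k})\cdots P_E(I-\lambda_1A_{a_1}),\qquad F=I-G,\qquad \Upsilon=\operatorname{Fix}G. \tag{1.3}$$

An *$n$-step method* receives a point $x_0$, evaluates $G$ at $n$ points, and returns a point $x_{\rm out}$. Each choice is a deterministic function of the pattern, of $x_0$ and of the values already seen. For infinite-dimensional $H$, define
$$\mathcal R_n=\inf_{\text{methods}}\ \sup\{\|F(x_{\rm out})\|:\operatorname{dist}(x_0,\Upsilon)\le1\}, \tag{1.4}$$
where the supremum runs over instances and starting points.

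Let $\ell$ be the least period of the cyclic sequence of pairs $(a_i,\lambda_i)$. If only one label occurs, put $\psi=\pi/2$. Otherwise let $\psi\in(0,\pi/2)$ be the unique solution of
$$\ell\psi+\sum_{i=1}^{\ell}\arctan\frac{\lambda_i\tan\psi}{2\alpha_{a_i}-\lambda_i}=\pi. \tag{1.5}$$
We prove that $\mathcal R_n$ has the exact order $n^{-\theta}$, where
$$\theta=1+2\psi/\pi. \tag{1.6}$$
Thus repetition improves the exponent in just two situations: when there is a single operator, and when the whole sweep is an exact power of a shorter one.

For an arbitrary nonexpansive mapping, Halpern's iteration gives the rate $1/n$ [4, 5]. This is optimal in that class [6], even if derivatives are available [7]. For $k=1$, accelerated proximal gradient methods give $n^{-2}$ [8]. Longer cycles need not minimize any functional [9], and the acceleration of nongradient operators in [10] requires separate access to a gradient part. In the linear theory, products of projections have numerical range in a Stolz domain [11], spectral sectors govern polynomial acceleration [12], and symmetrizing the sweep is a standard way to accelerate it [13, 14]. We know of no published rate better than $1/n$ for methods that only evaluate a nonlinear mapping (1.3) with several operators, and of no study of repetitions in this setting.

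The upper bound uses Zames–Falb multipliers [15, 16] and a recursive regularization related to [17]. The lower bound uses a Markov inequality of Szegő's type [18] and Nemirovsky's resisting oracle [19]. Repetitions are handled by two complementary results. In the two exceptional situations, the displacements within a sweep satisfy linear relations up to an error controlled by the residual (Lemma 3.1). In all other situations, a nonlinear instance can make the occurrences of one operator act independently (Lemma 3.4).

## 2. Preliminaries

Unless stated otherwise, constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the pattern.

**Lemma 2.1** (see Taylor et al. [20]). *Let finitely many triples $(x_i,g_i,f_i)\in H\times H\times\mathbb R$ be given. There is a convex function $\varphi$ with $\alpha$-inverse-strongly monotone gradient such that $\varphi(x_i)=f_i$ and $\nabla\varphi(x_i)=g_i$ if and only if*
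$$f_j-f_i-\langle g_i,x_j-x_i\rangle-\tfrac\alpha2\|g_i-g_j\|^2\ge0\quad\text{for all }i,j. \tag{2.1}$$

The finite-dimensional statement in [20] gives this one by projecting onto the span of the data. We call the left side of (2.1) the *slack*.

**Lemma 2.2** (see Kaluza [21]). *If $(c_n)_{n\ge0}$ is positive and log-convex, then $1/\sum c_nz^n=\mu_0-\sum_{l\ge1}\mu_lz^l$ with all $\mu_l\ge0$.*

The next lemma is a weighted Zames–Falb inequality (cf. [15, 16]).

**Lemma 2.3.** *Let $\varphi$ be convex with $(1/h)$-inverse-strongly monotone gradient. Let $\bar\xi\in H$, let $(\xi_n)_{n\le N}$ be bounded, and put $u_n=\nabla\varphi(\xi_n)-\nabla\varphi(\bar\xi)$ and $v_n=\xi_n-\bar\xi-u_n/h$. If $0<q<1$, $\mu_l\ge0$ and $\sum_{l\ge1}\mu_l\le\mu_0$, then*
$$\sum_{n\le N}q^{-n}\Big\langle u_n,\ \mu_0v_n-\sum_{l\ge1}\mu_lq^lv_{n-l}\Big\rangle\ge0.$$

*Proof.* After a translation and subtraction of an affine function, we may assume that $\bar\xi$, $\varphi(\bar\xi)$ and $\nabla\varphi(\bar\xi)$ vanish. Put $e_n=\varphi(\xi_n)-\|u_n\|^2/(2h)$. By (2.1),
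$$0\le e_n\le\langle u_n,v_n\rangle,\qquad \langle u_n,v_n-v_{n-l}\rangle\ge e_n-e_{n-l}.$$
The $n$th inner product is therefore at least $\mu_0e_n-\sum_l\mu_lq^le_{n-l}$. Multiply by $q^{-n}$ and sum. □

Put $m=2k$ and write $G=(I-U_m)\cdots(I-U_1)$, where
$$U_{2i-1}=\lambda_iA_{a_i},\quad h_{2i-1}=\lambda_i/\alpha_{a_i},\qquad U_{2i}=I-P_E,\quad h_{2i}=1.$$
Each $U_j$ is a $(1/h_j)$-inverse-strongly monotone gradient. With $\kappa_j=h_j/(2-h_j)$, we have
$$\|(I-U_j)x-(I-U_j)y\|^2\le\|x-y\|^2-\kappa_j^{-1}\|U_jx-U_jy\|^2. \tag{2.2}$$
Hence $G$ is nonexpansive, and $F$ is monotone and $2$-Lipschitz. Equation (1.5) reads $\sum_{j\le2\ell}\arctan(\kappa_j\tan\psi)=\pi$.

The *displacements* $u_j(x)=U_j(I-U_{j-1})\cdots(I-U_1)x$ are Lipschitz in $x$, and their sum is $F(x)$. Let $H_{\mathbb C}$ be the complexification of $H$, with inner product linear in the first argument. For $u\in H_{\mathbb C}^m$, put
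$$Q(u)=\sum_{j}\Big\langle\sum_{i<j}u_i+\frac{u_j}{h_j},\,u_j\Big\rangle,\quad\text{so that}\quad \operatorname{Re}Q(u)=\frac12\Big\|\sum_ju_j\Big\|^2+\sum_j\frac{\|u_j\|^2}{2\kappa_j}. \tag{2.3}$$

Finally, let $J_\varepsilon x$ be the unique solution $p$ of $F(p)+\varepsilon(p-x)=0$. By monotonicity, $\langle F(p)-F(y),\varepsilon(x-y)-F(p)\rangle\ge0$ for every $y$. Thus $F(p)$ lies in the ball with diameter $[F(y),\varepsilon(x-y)]$, and
$$\|F(J_\varepsilon x)\|=\varepsilon\|x-J_\varepsilon x\|\le\Phi_\varepsilon(x):=\inf_y\{\|F(y)\|+\varepsilon\|x-y\|\}. \tag{2.4}$$

## 3. Main Results

We need five lemmas. The first three give the upper bound and the last two give the lower bound.

**Lemma 3.1.** *There are a subspace $\mathcal V\subset\{v\in\mathbb R^m:\sum v_j=0\}$ and a constant $K_1$, depending only on the pattern, with the following properties. Here $u^\perp$ denotes the component of $u$ orthogonal to $\mathcal V\otimes H_{\mathbb C}$.*

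(i) *$\|u(x)^\perp\|\le K_1\|F(x)\|$ for all $x\in H$.*

(ii) *$|\arg Q(v)|\le\pi/2-\psi$ for all nonzero $v\in\mathcal V\otimes H_{\mathbb C}$.*

*Proof.* First suppose that there is one label, with operator $A=\nabla\varphi$ and constant $\alpha$. Put $x_1=x$, $x_{i+1}=P_E(x_i-\lambda_iAx_i)$ and $d_i=x_i-x_{i+1}$. Smoothness, convexity and the projection inequality give
$$\varphi(x_{i+1})-\varphi(y)\le\lambda_i^{-1}\langle d_i,x_{i+1}-y\rangle+\|d_i\|^2/(2\alpha),\qquad y\in E.$$
Take $y=x_{k+1}$ for $i=1$ and $y=x_i$ for $i\ge2$. Adding, we obtain
$$\sum_i\Big(\frac1{\lambda_i}-\frac1{2\alpha}\Big)\|d_i\|^2\le\frac{\langle d_1,F(x)\rangle}{\lambda_1}.$$
Hence $\|d_i\|\lesssim\|F(x)\|$ for all $i$. It follows that $u_{2i-1}(x)$ and $-u_{2i}(x)$ differ from $\lambda_iAx$ by $O(\|F(x)\|)$. So (i) holds with $\mathcal V=\mathbb R(\lambda_1,-\lambda_1,\dots,\lambda_k,-\lambda_k)$. Since $Q$ is real and positive on $(\mathcal V\otimes H_{\mathbb C})\setminus\{0\}$, (ii) holds too.

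Now suppose that there are several labels. Write $G=G_0^d$, where $G_0$ is the product over one period and $d=k/\ell$. By (2.2) and the Cauchy–Schwarz inequality,
$$\|(x-G_0x)-(y-G_0y)\|^2\lesssim\|x-y\|^2-\|G_0x-G_0y\|^2.$$
Put $p_s=G_0^sx-G_0^{s+1}x$. Taking $y=Gx$ gives $\|p_0-p_d\|\lesssim\|F(x)\|$. Taking consecutive iterates gives
$$\sum_{s<d}\|p_s-p_{s+1}\|^2\lesssim\|p_0\|^2-\|p_d\|^2\lesssim\|p_0\|\,\|F(x)\|.$$
Since $F(x)=\sum_{s<d}p_s$, we get $\|p_0\|\lesssim\|F(x)\|+(\|p_0\|\|F(x)\|)^{1/2}$. Therefore
$$\|x-G_0x\|\lesssim\|x-Gx\|. \tag{3.1}$$
Let $\mathcal V$ consist of the $2\ell$-periodic vectors with sum zero. By (3.1) and Lipschitz continuity, each block of $2\ell$ displacements is within $O(\|F(x)\|)$ of the first block, whose sum is $p_0$. This proves (i).

For (ii), the form $Q(v)$ splits into $d$ equal terms, so we may consider one period. Put $S_j=v_1+\dots+v_j$ and $\sigma_j=\|S_j\|$, so that $\sigma_0=\sigma_{2\ell}=0$. Then
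$$Q(v)=\sum_j\Big(\frac{\|S_j-S_{j-1}\|^2}{2\kappa_j}+\mathrm i\operatorname{Im}\langle S_{j-1},S_j\rangle\Big).$$
Let $0<\chi<\psi$, $\vartheta_j=\arctan(\kappa_j\tan\chi)$ and $\Theta_j=\vartheta_1+\dots+\vartheta_j<\pi$. The Cauchy–Schwarz inequality gives
$$\frac{2\operatorname{Re}(e^{\pm\mathrm i\chi}Q(v))}{\sin\chi}\ge\sum_j\Big[(\sigma_{j-1}^2+\sigma_j^2)\cot\vartheta_j-\frac{2\sigma_{j-1}\sigma_j}{\sin\vartheta_j}\Big].$$
By induction, the $j$th partial sum is at least $\sigma_j^2\cot\Theta_j$. Indeed, for $j\ge2$ the positive numbers $\cot\Theta_{j-1}+\cot\vartheta_j$ and $\cot\vartheta_j-\cot\Theta_j$ have product $\sin^{-2}\vartheta_j$. The full sum is thus nonnegative. Letting $\chi\uparrow\psi$ proves (ii). □

**Lemma 3.2.** *Put $\beta=\theta-1$ and $s=1-z$. There are $\beta'\in(0,\beta)$, $b,\nu>0$ and $\eta\in(0,1]$ such that the functions*
$$M(z)=\frac1{s^{-\beta}+bs^{-\beta'}},\qquad W(z)=\frac zs\Big(\frac12+\frac\eta{M(z)}\Big)$$
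*satisfy, for all $|z|<1$ and $u\in H_{\mathbb C}^m$ with $f=\sum u_j$,*
$$\operatorname{Re}(MQ(u))+\operatorname{Re}(MW)\|f\|^2+\nu\|u^\perp\|^2\ge\big(\eta\operatorname{Re}s^{-1}+2\nu K_1^2\big)\|f\|^2. \tag{3.2}$$

*Proof.* By (2.3), there is $\chi_0\in(0,\psi)$ such that
$$\operatorname{Re}(e^{\mathrm i\chi}Q(u))\ge\tfrac12\|f\|^2\qquad(|\chi|\le\chi_0). \tag{3.3}$$
For $|\chi|<\psi$ and $v=u-u^\perp$, Lemma 3.1(ii) gives $\operatorname{Re}(e^{\mathrm i\chi}Q(v))\gtrsim(\psi-|\chi|)\|v\|^2$. Moreover, $Q(u)-Q(v)=O(\|v\|\|u^\perp\|+\|u^\perp\|^2)$ and $\|f\|\le\sqrt m\|u^\perp\|$. Young's inequality yields
$$\operatorname{Re}(e^{\mathrm i\chi}Q(u))\ge\tfrac12\|f\|^2-\frac{O(1)}{\psi-|\chi|}\|u^\perp\|^2. \tag{3.4}$$

Put $\beta'=\chi_0/\pi$. The constants below do not depend on $b$. Let $\chi=\arg M$, $\omega=|\arg s|<\pi/2$, $\omega'=(\beta-\beta')\omega$ and $t=b|s|^{\beta-\beta'}$. Then $|M|\le|s|^\beta$ and
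$$|\chi|=\beta\omega-\arg(1+te^{\mathrm i\omega'})=\beta'\omega+\arg(1+t^{-1}e^{\mathrm i\omega'}).$$
In particular, $|\chi|<\psi$ and $|\chi|\le\chi_0/2+1/t$. If $|\chi|>\chi_0$, then $t<2/\chi_0$ and $\omega>\chi_0$, so
$$\psi-|\chi|\ge\frac{t\sin\omega'}{1+t}\gtrsim t,\qquad \frac{|M|}{\psi-|\chi|}\lesssim\frac{|s|^{\beta'}}b\lesssim b^{-1-\beta'/(\beta-\beta')}.$$
By (3.3) and (3.4), there is thus a number $\nu=o(1/b)$, as $b\to\infty$, such that for all $|z|<1$,
$$\operatorname{Re}(MQ(u))+\nu\|u^\perp\|^2\ge\tfrac12|M|\,\|f\|^2.$$

The number $s/M=s^{1-\beta}+bs^{1-\beta'}$ has modulus at most $2+2b$ and argument at most $(1-\beta')\pi/2$ in absolute value. Since $MW=(s^{-1}-1)(M/2+\eta)$, we get
$$\operatorname{Re}(MW)+\tfrac12|M|\ge\frac{\sin(\beta'\pi/2)}{4(1+b)}-\eta+\eta\operatorname{Re}s^{-1}.$$
Choose $b$ so large that the first term on the right exceeds $2\nu K_1^2$, and then choose $\eta$ small. □

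Write $W(z)=\sum_{l\ge1}w_lz^l$; the coefficients are positive. For $0<\varepsilon\le1$, define $r\in(0,1)$ by $W(r^2)=1/\varepsilon$, and put $\rho=1-r$. Then $\rho\asymp\varepsilon^{1/\theta}$, and $r$ is bounded away from zero. Given a starting point $y$ and an anchor $x^\circ$, put $x_n=y$ for $n\le0$ and
$$x_n=y-\sum_{l=1}^nw_lr^{2l}\big[F(x_{n-l})+\varepsilon(y-x^\circ)\big],\qquad n\ge1. \tag{3.5}$$

**Lemma 3.3.** *There is a constant $K_2$ with the following property. For $0<\delta\le1/2$, there is $N\lesssim\varepsilon^{-1/\theta}\log(1/\delta)$, independent of the instance and of $y,x^\circ$, such that the mean $\bar x$ of the last $\lceil1/\rho\rceil$ iterates up to $x_N$ satisfies*
$$\varepsilon\|\bar x-J_\varepsilon x^\circ\|\le\delta\|F(y)+\varepsilon(y-x^\circ)\|+K_2\varepsilon^{1/4}\|F(J_\varepsilon x^\circ)\|.$$

*Proof.* Put $p=J_\varepsilon x^\circ$, $R=F(y)+\varepsilon(y-x^\circ)$ and $f_n=F(x_n)-F(p)$. Let $R_n=R$ for $n<0$ and $R_n=0$ otherwise. Since $\sum w_lr^{2l}=1/\varepsilon$, (3.5) gives
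$$x_n-p=-\sum_{l\ge1}w_lr^{2l}(f_{n-l}-R_{n-l})\qquad(n\in\mathbb Z).$$
For a bounded sequence $(\xi_n)$, put $\hat\xi(z)=\sum_{n\le N}r^{-n}\xi_nz^n$ on the unit circle with normalized measure. Let $\hat u$ be the transform of $u(x_n)-u(p)$. From now on, $M$, $W$ and $s$ are evaluated at $rz$. For $n\le N$, the $n$th coefficient of $X=-W(\hat f-\hat R)$ is $r^{-n}(x_n-p)$.

The coefficients of $(1-z)^{-\beta}$ and $(1-z)^{-\beta'}$ are log-convex, and so are their positive combinations. By Lemma 2.2, $M(z)=\mu_0-\sum\mu_lz^l$ with $\mu_l\ge0$. Also $\sum_{l\ge1}\mu_l\le\mu_0$, because $M>0$ on $[0,1)$.

Apply Lemma 2.3, with $q=r^2$, to each factor of $G$, and add. The coefficients of $X$ beyond $N$ do not contribute, because $M$ contains no negative powers. Parseval's identity gives
$$\int\big[\operatorname{Re}(MQ(\hat u))+\operatorname{Re}(MW)\|\hat f\|^2\big]\le\operatorname{Re}\int MW\langle\hat R,\hat f\rangle.$$
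Lemma 3.1(i), applied at $x_n$ and at $p$, gives
$$\|\hat u^\perp\|_2^2\le2K_1^2\|\hat f\|_2^2+8K_1^2r^{-2N}\rho^{-1}\|F(p)\|^2.$$
Put $g=\hat f/s$. We have $\operatorname{Re}s\ge\rho$, $|sMW|\le2$ and $\|\hat R\|_2\le\rho^{-1/2}\|R\|$. Integrating (3.2), we obtain
$$\eta\rho\|g\|_2^2\le2\rho^{-1/2}\|R\|\,\|g\|_2+8\nu K_1^2r^{-2N}\rho^{-1}\|F(p)\|^2.$$
Thus $\|g\|_2\lesssim\rho^{-3/2}\|R\|+r^{-N}\rho^{-1}\|F(p)\|$. Since $|sW|\lesssim\rho^{-\beta}$ and $|W|\lesssim\rho^{-\theta}$,
$$\|X\|_2\lesssim\rho^{-\theta-1/2}\big(\|R\|+r^{-N}\rho^{1/2}\|F(p)\|\big).$$
On the last $\lceil1/\rho\rceil$ indices we have $r^n\lesssim r^N$, so $\|\bar x-p\|\lesssim\rho^{1/2}r^N\|X\|_2$. Therefore
$$\varepsilon\|\bar x-p\|\lesssim r^N\|R\|+\rho^{1/2}\|F(p)\|.$$
The claim follows from $r^N\le e^{-\rho N}$ and $\theta\le2$. □

The next lemma shows that, apart from a single label and exact periodicity, nothing forces two components of a solution to coincide.

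**Lemma 3.4.** *Suppose that several labels occur and that $\ell=k$. There are vectors $\xi_i,g_i$ in a Euclidean space and numbers $f_i$, indexed modulo $k$, with $\xi_1=0$, such that for all $i\ne j$:*

(i) *$\langle\xi_{i-1}-\lambda_{i-1}g_{i-1}-\xi_i,\ \xi_j-\xi_i\rangle<0$;*

(ii) *if $a_i=a_j$, the slack of $(\xi_i,g_i,f_i)$ and $(\xi_j,g_j,f_j)$ with $\alpha=\alpha_{a_i}$ is positive.*

*Proof.* A *configuration* consists of vectors $\xi_i,g_i,b_i$ and numbers $f_i,e_i$ such that
$$\xi_{i+1}=\xi_i-\lambda_i(g_i+b_{i+1}). \tag{3.6}$$
Put $D_{ij}=e_j-e_i-\langle b_i,\xi_j-\xi_i\rangle$. Call a pair $(i,j)$ *good* if $D_{ij}$ and, when $a_i=a_j$, the slack are nonnegative, and are positive whenever $\xi_i\ne\xi_j$.

All pairs of the zero configuration are good. Among configurations with all pairs good, choose one with the most distinct points. Write $i\sim j$ if $\xi_i=\xi_j$.

Consider a scalar configuration in which all pairs $i\sim j$ are good. Multiply its vectors by a small $t$ and append them as a new coordinate, adding $t^2$ times its numbers to $f_i,e_i$. All pairs of the resulting configuration are good. By maximality, the points of the scalar configuration must be constant on each class.

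We apply this to the following configurations. Fix $q>0$ with $q\alpha_a<1$ and $q\lambda_i<1$ for all $a,i$. The number $\gamma_i=(1-q\lambda_i)/(1+\lambda_i)\in(0,1)$ determines $\lambda_i$. Fix a class $\mathcal I$. Choose a real number $c_a$ for each label, and choose $y_i$ for $i\notin\mathcal I$ to be constant on each class. For $i\in\mathcal I$, solve
$$y_i=\gamma_{i-1}y_{i-1}+\frac{\lambda_{i-1}}{1+\lambda_{i-1}}c_{a_{i-1}}. \tag{3.7}$$
These equations have a unique solution. Take $y_i$ as the points, and put
$$g_i=qy_i-c_{a_i},\qquad f_i=qy_i^2/2-c_{a_i}y_i.$$
For $i\in\mathcal I$, put $b_i=y_i$ and $e_i=y_i^2/2$. For other $i$, define $b_i$ by (3.6) and put $e_i=0$. This is a configuration in which all pairs $i\sim j$ are good. Hence $y_i$ is constant on $\mathcal I$, whatever choices were made.

If $\mathcal I$ were the only class, (3.7) would force all the $c_a$ to agree. As they are arbitrary, there is $i\in\mathcal I$ with $i-1\notin\mathcal I$.

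Choose all $c_a=0$, with $y=1$ on the class of $i-1$ and $y=0$ on the other classes outside $\mathcal I$. For $j\in\mathcal I$, we get $\gamma_{j-1}y_{j-1}=y_j=\gamma_{i-1}>0$. Since $\gamma_{j-1}<1$, this excludes $j-1\in\mathcal I$. Therefore $j-1\sim i-1$ and $\lambda_{j-1}=\lambda_{i-1}$. Next choose $y=0$ outside $\mathcal I$ and distinct numbers $c_a$. This gives $a_{j-1}=a_{i-1}$.

Thus equivalent indices have equivalent predecessors with equal labels and step sizes. Iterating, we see that $i\sim j$ makes $j-i$ a period of the pattern. Since $\ell=k$, all the $\xi_i$ are distinct.

Finally, replace $(\xi_i,g_i,f_i)$ by $((\xi_i,te_i),(g_i,1/t),f_i+e_i)$. The slacks do not change, and the inner product in (i) becomes $-\lambda_{i-1}D_{ij}+O(t^2)$. Take $t$ small and translate so that $\xi_1=0$. □

**Lemma 3.5.** *Let $z(t)=z_0t^2+O(t^4)$ be analytic in $t^2$, with $z_0\ne0$, and put $\phi=\arg z_0$. Assume either that $0<\phi<\pi/2$, or that $z$ is real and $\phi=0$. Put $\theta_\phi=2-2\phi/\pi$ and fix a small $t_0>0$. There is $c>0$ such that, for each $n\ge1$, there are $t_1,\dots,t_L\in[0,t_0]$ and a unit vector $(\omega_l)\in\mathbb R^L$ with the following property.*

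*Let $T$ be an operator on a finite-dimensional complex Hilbert space $H_0$, with orthonormal eigenvectors $e_l$ for the eigenvalues $z(t_l)$. Put $p=\sum\omega_le_l$. For every $n$-step method, there is a real-linear isometry $V:H_0\to H$ such that the method, started at $0$ and applied to*
$$G'x=x-VT(V^*x-p), \tag{3.8}$$
*returns a point with $\|x_{\rm out}-G'x_{\rm out}\|\ge cn^{-\theta_\phi}$.*

*Proof.* Here constants depend on $z(\cdot)$ and $t_0$. For small $r_0$, the set $z([0,t_0])$ contains an arc
$$\Gamma=\{re^{\mathrm i\phi(r)}:0\le r\le r_0\},\qquad\phi(r)=\phi+O(r).$$
We first show that real polynomials $P$ of degree at most $d=n+1$ satisfy
$$|P'(0)|\lesssim d^{\theta_\phi}\max_\Gamma|P|. \tag{3.9}$$
For $\phi=0$, this is Markov's inequality. Let $\phi>0$ and $|P|\le1$ on $\Gamma$, and hence on its conjugate. Lagrange interpolation at the points of $\Gamma$ with moduli $jr_0/d$, $0\le j\le d$, gives $|P|\le(4e)^d$ on $|z|\le r_0$.

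The two arcs divide this disc into two domains. Put $B=\operatorname{Re}z$ on the one meeting the positive axis, and $B=\operatorname{Re}(-z)^{1/\theta_\phi}+\operatorname{Re}z$ on the other. For small $r_0$, each of these harmonic functions is positive on the closure of its domain, except at $0$.

To check this for the second function, fix $\phi'\in(\phi,\pi/2)$. Where $|\arg z|\le\phi'$, its first term is at least $-O(|z|^{1+1/\theta_\phi})$, since $\pi-\phi=\theta_\phi\pi/2$, and its second is at least $|z|\cos\phi'$. Elsewhere the first term is $\gtrsim|z|^{1/\theta_\phi}$ and dominates.

The maximum principle now gives $\log|P|\le O(d)B\le O(d)|z|^{1/\theta_\phi}$. Cauchy's estimate on $|z|=r_0d^{-\theta_\phi}$ proves (3.9).

By compactness, (3.9) remains true, with twice the constant, for a finite subset $\{z(t_l)\}$ of $\Gamma$. By the Hahn–Banach theorem, $P'(0)=\operatorname{Re}\sum b_lP(z(t_l))$ with $\sum|b_l|\lesssim d^{\theta_\phi}$. Put $\omega_l^2=|b_l|/\sum_j|b_j|$. The Cauchy–Schwarz inequality gives
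$$\|P(T)p\|\ge cn^{-\theta_\phi}\quad\text{whenever }P'(0)=1. \tag{3.10}$$

Let $Z_i$ be the real span of $Tp,\dots,T^ip$, with $Z_0=\{0\}$. We construct $V$ while the method runs. When the $i$th query $x_i$ is made, $V$ has been defined on $Z_{i-1}$. We require all directions added later to be orthogonal to $x_i$. Then $V^*x_i\in Z_{i-1}$ is determined, and extending $V$ to $Z_i$ determines $G'x_i$. Treat $x_{\rm out}$ in the same way and complete $V$. Since $V^*x_{\rm out}\in Z_n$, the residual has norm $\|P(T)p\|$ for a polynomial as in (3.10). □

**Theorem 3.6.** *Fix a pattern and let $\theta$ be given by (1.6). There are $c,K>0$ such that*
$$cn^{-\theta}\le\mathcal R_n\le Kn^{-\theta}\qquad(n\ge1).$$
*The upper bound is attained by a method built from (3.5). In every Hilbert space and on every instance with $\Upsilon\ne\emptyset$, this method gives $\|F(x_{\rm out})\|\le Kn^{-\theta}\operatorname{dist}(x_0,\Upsilon)$.*

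*Proof. Step 1: the upper bound.* Fix a depth $i_*$. For $0\le i\le i_*$, put
$$\varepsilon_i=16^{-i},\qquad\sigma_i=2^{i-i_*}+K_22^{-i},\qquad c_0=2,\qquad c_i=c_{i-1}(1+16\sigma_i).$$
The $c_i$ are bounded independently of $i_*$. Define $\mathcal B_0(x)=x$. For $i\ge1$, compute $\mathcal B_i(x)$ as follows.

1. Put $y_1=\mathcal B_{i-1}(x)$.
2. Obtain $y_2$ from Lemma 3.3 with starting point $y_1$, anchor $x$, $\varepsilon=\varepsilon_i$ and $\delta=2^{i-i_*}/(32c_{i-1})$.
3. Return $y_3=\mathcal B_{i-1}(y_2)$.

We claim that
$$\max\{\|F(\mathcal B_i(x))\|,\ \varepsilon_i\|\mathcal B_i(x)-x\|\}\le c_i\Phi_{\varepsilon_i}(x). \tag{3.11}$$
For $i=0$, this holds because $F$ is $2$-Lipschitz. For the induction step, put $\Phi=\Phi_{\varepsilon_i}(x)$ and $p=J_{\varepsilon_i}x$. Since $\Phi_{\varepsilon_{i-1}}(x)\le16\Phi$,
$$\|F(y_1)+\varepsilon_i(y_1-x)\|\le32c_{i-1}\Phi.$$
Lemma 3.3 and (2.4) give $\varepsilon_i\|y_2-p\|\le\sigma_i\Phi$. Hence
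$$\Phi_{\varepsilon_{i-1}}(y_2)\le\|F(p)\|+16\varepsilon_i\|y_2-p\|\le(1+16\sigma_i)\Phi.$$
It follows that $\|F(y_3)\|\le c_i\Phi$ and $\varepsilon_i\|y_3-x\|\le(c_i/16+\sigma_i+1)\Phi\le c_i\Phi$. This proves (3.11).

Since $16^{1/\theta}\ge4$, the number of evaluations made by $\mathcal B_{i_*}$ is
$$\lesssim\sum_{i\le i_*}2^{i_*-i}\,16^{i/\theta}(1+i_*-i)\lesssim16^{i_*/\theta}.$$
Its residual is $O(16^{-i_*})\operatorname{dist}(x_0,\Upsilon)$. Choose the largest depth allowed by the budget $n$.

*Step 2: reductions for the lower bound.* Suppose that there is one label. Apply Lemma 3.5 to $z(t)=1-\prod_i(1-\lambda_it^2)$, with $t_0^2\le1/\alpha$ and $H_0=\mathbb C^L$. The mapping (3.8) is realized by $E=H$ and $Ax=V\operatorname{diag}(t_l^2)(V^*x-p)$.

Suppose next that there are several labels and $G=G_0^d$. An evaluation of $G$ costs $d$ evaluations of $G_0$. By (3.1), the two mappings have the same fixed points, and a lower bound for $G_0$ gives one of the same order for $G$. We may therefore assume that $\ell=k$.

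*Step 3: independent affine factors.* Put $\vartheta_j=\arctan(\kappa_j\tan\psi)$, so that $\sum_{j\le m}\vartheta_j=\pi$. Define complex numbers by
$$\zeta_1=1,\qquad\zeta_{j+1}=e^{2\mathrm i\vartheta_j}\zeta_j,\qquad b_j=\zeta_j-(\zeta_j-\zeta_{j+1})/h_j.$$
Then $\zeta_{m+1}=\zeta_1$. Let $\Pi_j(t)$ be the orthogonal projection of $\mathbb C^2$ onto the line spanned by $(-t\bar b_j,1)$.

At $t=0$, the product $(I-h_m\Pi_m(t))\cdots(I-h_1\Pi_1(t))$ equals $\operatorname{diag}(1,0)$. It therefore has an analytic eigenvalue $1-z(t)$ near $1$. Conjugation by $\operatorname{diag}(1,-1)$ shows that $z$ is even.

Normalize the eigenvector to have first coordinate $1$. Along the sweep, the coefficient of $t$ in its second coordinate is the unique periodic solution of $y_{j+1}=y_j-h_j(y_j-b_j)$, namely $y_j=\zeta_j$. At factor $j$, the first coordinate changes by $t^2\bar b_j(\zeta_j-\zeta_{j+1})+O(t^4)$. Hence $z(t)=z_0t^2+O(t^4)$, where
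$$z_0=\sum_j\Big(\frac{2\sin^2\vartheta_j}{\kappa_j}+\mathrm i\sin2\vartheta_j\Big)=(\tan\psi+\mathrm i)\sum_j\sin2\vartheta_j.$$
Thus $\phi=\pi/2-\psi$ and $\theta_\phi=\theta$.

Apply Lemma 3.5 with $H_0=(\mathbb C^2)^L$, $T_j=\bigoplus_lh_j\Pi_j(t_l)$ and $T=I-(I-T_m)\cdots(I-T_1)$. The mapping $G'$ is the product of the mappings $x\mapsto x-VT_j(V^*x-p)$. It consequently has the form
$$G'=P_{E_k}(I-\lambda_k\nabla\varphi_k)\cdots P_{E_1}(I-\lambda_1\nabla\varphi_1).$$
Here $E_i$ is a closed affine subspace, and $\varphi_i$ is a convex quadratic function with $\alpha_{a_i}$-inverse-strongly monotone gradient.

*Step 4: one set and one operator per label.* Let $Y$ be the finite set consisting of the queries, the output and $Vp$. For $y\in Y$, let $y_1=y,\dots,y_{k+1}=G'y$ be the points of the affine sweep. These points and the corresponding gradients lie in a finite-dimensional subspace. Place the vectors of Lemma 3.4 in its orthogonal complement. For $\Lambda>0$, put
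$$X_i(y)=\Lambda\xi_i+y_i,\qquad E=\operatorname{conv}\{X_i(y):2\le i\le k+1,\ y\in Y\}.$$

For each label $a$, consider the triples
$$\big(X_i(y),\ \Lambda g_i+\nabla\varphi_i(y_i),\ \Lambda^2f_i+\varphi_i(y_i)\big),\qquad1\le i\le k,\quad a_i=a,\quad y\in Y.$$
For equal indices $i$, their slacks are those of $\varphi_i$. For different indices, a slack is a positive multiple of $\Lambda^2$ plus a term independent of $\Lambda$. For large $\Lambda$, Lemma 2.1 therefore supplies a single operator $A_a$ interpolating all these triples.

Similarly, consider
$$\big\langle X_i(y)-\lambda_iA_{a_i}X_i(y)-X_{i+1}(y),\ X_j(y')-X_{i+1}(y)\big\rangle,\qquad2\le j\le k+1.$$
For $j=i+1$ this vanishes, because $y_{i+1}$ is a projection onto $E_i$ and $y'_{i+1}\in E_i$. For other $j$, it is negative when $\Lambda$ is large, by Lemma 3.4(i). Hence $P_E(I-\lambda_iA_{a_i})X_i(y)=X_{i+1}(y)$.

Since $\xi_1=\xi_{k+1}=0$, this instance satisfies $G=G'$ on $Y$. The method makes the same queries and returns the same point for $G$ as for $G'$. Also $Vp\in\Upsilon$ and $\|Vp\|=1$. This proves the lower bound. □

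Taking $k=3$, we obtain the answer for the system of [3].

**Corollary 3.7.** *Consider (1.2) for inverse-strongly monotone gradients on $H$ with constants $\alpha_A,\alpha_B,\alpha_C$, and let $0<\lambda<2\alpha_A$, $0<\mu<2\alpha_B$, $0<\tau<2\alpha_C$.*

(i) *On the class $A=B=C$, the optimal exponent is $2$ for all such step sizes.*

(ii) *On the general class, and on each class where two of the operators are required to agree, it is $1+2\psi/\pi\in(1,5/3)$, where*
$$3\psi+\arctan\frac{\lambda\tan\psi}{2\alpha_A-\lambda}+\arctan\frac{\mu\tan\psi}{2\alpha_B-\mu}+\arctan\frac{\tau\tan\psi}{2\alpha_C-\tau}=\pi.$$
*For $(\lambda,\mu,\tau)=(\alpha_A,\alpha_B,\alpha_C)$, it equals $4/3$.*

## 4. Some Applications

When $\lambda_i=\alpha_{a_i}$ for all $i$, Theorem 3.6 gives $\theta=1+1/\ell$. This has two immediate consequences.

**Corollary 4.1.** *Take $\lambda_i=\alpha_{a_i}$.*

(i) *The labels $1,2,1,2$ give $\theta=3/2$. If one step size is changed by $\delta\ne0$, the exponent tends to $5/4$ as $\delta\to0$.*

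(ii) *For $d\ge2$, the labels $1,\dots,d$ give $\theta=1+1/d$, whereas $1,\dots,d,\dots,1$ give $\theta=1+1/(2d-1)$.*

Part (ii) reverses what happens for affine data. Call a pattern *symmetric* if $(a_i,\lambda_i)=(a_{k+1-i},\lambda_{k+1-i})$ for all $i$. Suppose that the pattern is symmetric, that $E$ and the $A_a$ are affine, and that $\Upsilon\ne\emptyset$. The linear part of $F$ on $E$ is then self-adjoint, with spectrum in $[0,2]$. Start from $Gx_0\in E$ and use the residual polynomial $(1-\mathsf T_n(1-z))/n^2$, where $\mathsf T_n$ is the Chebyshev polynomial. This classical argument gives
$$\|F(x_{\rm out})\|\le2n^{-2}\operatorname{dist}(x_0,\Upsilon).$$
For symmetric patterns with several labels, the lower bound of Theorem 3.6 therefore cannot come from affine instances.

The instances constructed in its proof have solutions with widely separated components. Our last result shows that symmetry fails to restore the rate $n^{-2}$ even when the components coincide.

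**Theorem 4.2.** *Consider (1.2) with $E=H$ infinite-dimensional, $C=A$ and $\tau=\lambda$, where $0<\lambda<2\alpha_A$ and $0<\mu<2\alpha_B$. There are $\theta_0<2$ and $c>0$ with the following property. For every $n$-step method, there are $\alpha_A$- and $\alpha_B$-inverse-strongly monotone gradients $A,B$, with a common zero at distance $1$ from $x_0=0$, for which $\|F(x_{\rm out})\|\ge cn^{-\theta_0}$.*

*Proof.* Put $(\lambda_1,\lambda_2,\lambda_3)=(\lambda,\mu,\lambda)$. Fix $q\in(0,1/\alpha_A)$ and put $b=1/\lambda-q$. We shall choose $\Lambda$ large, and then $\delta,t_0\in(0,1)$ small. Define
$$(\xi_1,\dots,\xi_4)=(0,\lambda q-1,1,0),\qquad(\eta_1,\dots,\eta_4)=(0,\delta,\mathrm i\delta,0),$$
$$g_j=\frac{\xi_j-\xi_{j+1}}{\lambda_j},\qquad\gamma_j=\frac{\eta_j-\eta_{j+1}}{\lambda_j},\qquad\Lambda_j=\Lambda+b\xi_j.$$
Note that $g_j=b+q\xi_j$ for $j=1,3$. For small real $t$, put
$$s_1=1,\qquad r_j=(\Lambda_j-\bar\eta_j\gamma_j)/\bar s_j,\qquad s_{j+1}=s_j-\lambda_jt^2r_j.$$
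Then $z(t)=1-s_4(t)$ has leading coefficient
$$z_0=\sum_j\lambda_j\Lambda_j-2\delta^2+\mathrm i\delta^2.$$
For large $\Lambda$, its argument $\phi$ lies in $(0,\pi/2)$. Apply Lemma 3.5 with $H_0=\mathbb C^L$, $D=\operatorname{diag}(t_l)$ and $T=z(D)$, and put $\theta_0=\theta_\phi<2$. It remains to realize $G'$ at the queries, the output and $Vp$.

For $y\in\mathbb C^L$, put $\sigma=\|Dy\|$. In the real Hilbert space $\mathbb C^L\oplus\mathbb C^L\oplus\mathbb R$, define
$$X_j(y)=\big(s_j(D)y,\ \eta_jDy,\ \xi_j\sigma\big),\qquad Y_j(y)=\big(r_j(D)D^2y,\ \gamma_jDy,\ g_j\sigma\big).$$
Then $X_{j+1}=X_j-\lambda_jY_j$, $X_1=(y,0,0)$ and $X_4=(y-Ty,0,0)$. Writing $\sigma'=\|Dy'\|$, we have
$$\langle Y_j(y),X_j(y')\rangle=\Lambda_j\langle Dy,Dy'\rangle+g_j\xi_j\sigma\sigma'.$$
We verify (2.1) for the triples $(X_j,Y_j,\frac12\langle Y_j,X_j\rangle)$, using $j=1,3$ for $A$ and $j=2$ for $B$.

For equal indices $j$, and the corresponding constant $\alpha$, twice the slack is
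$$\Lambda_j\|D(y-y')\|^2+g_j\xi_j(\sigma-\sigma')^2-\alpha\|Y_j(y)-Y_j(y')\|^2.$$
Since $|\sigma-\sigma'|\le\|D(y-y')\|$, this is nonnegative for large $\Lambda$ and small $t_0$.

For $\{i,j\}=\{1,3\}$, put $v=\sigma'-\sigma$ and $w=\xi_j\sigma'-\xi_i\sigma$. Using $\langle Dy,Dy'\rangle\le\sigma\sigma'$ and $\Lambda_i>0$, we find that twice the slack is at least
$$\Lambda v^2+2bvw+qw^2-\alpha_A(bv+qw)^2-K_\Lambda(\delta^2+t_0^2)(\sigma^2+\sigma'^2),$$
where $K_\Lambda$ does not depend on $L$ or on the $t_l$. Because $q>\alpha_Aq^2$, the first four terms form a positive definite quadratic form for large $\Lambda$. Because $\xi_i\ne\xi_j$, we have $v^2+w^2\gtrsim\sigma^2+\sigma'^2$. These slacks are thus nonnegative for small $\delta$ and $t_0$. All these choices are independent of $n$.

Embed the first summand in $H$ by $V$, and embed the other two orthogonally to $VH_0$, the queries and the output. For each required point $x$, take $y=V^*x-p$ and translate $X_j(y)$ by $Vp+(I-VV^*)x$. The slacks are unchanged, since $Vp$ is a common translation and the vectors $(I-VV^*)x$ are orthogonal to all the $Y_j$.

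Lemma 2.1 now gives $A$ and $B$ such that $G=G'$ at the required points. The point $x=Vp$ corresponds to $y=0$, so it is a common zero. □

Theorem 4.2 does not determine the optimal exponent under the assumption of a common zero. We leave its value open.
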